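\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\title{Hardness of Exact Smooth Sparse Coding with Random Signs\\ and $o(\log K)$ Neighbors, via a Reduction from Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove computational lower bounds for smooth sparse coding, in which a sample is coded together with its neighbors. Suppose that $r=o(\log K)$ noiseless samples use the same $s\le d^{\epsilon}$ atoms of a known $d\times K$ dictionary, with fixed magnitudes and independent random signs. Assuming a non-uniform version of $\mathrm{FPT}\ne\mathrm{W}[1]$, we show that no polynomial-time algorithm can, for every dictionary, support and choice of magnitudes, represent a weighted average of the samples exactly with $d-r$ atoms. This holds even if the algorithm chooses the weights and only needs inverse-polynomial success probability. The hard dictionaries have full spark and vanishing coherence, and their size $K$ is a large power of $d$. The main step is a reduction that creates a gap between constant and polynomial sparsity. It also shows that sparsest representations, spark, binary minimum distance and binary nearest codeword cannot be approximated within any computable function of the optimum in fixed-parameter time, unless Clique has a randomized fixed-parameter algorithm.
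\end{abstract}

\section{Introduction}

Sparse coding writes a sample in $\mathbb{R}^d$ as a combination of a few of the $K$ atoms of a dictionary. Finding the sparsest combination is NP-hard, so practical methods use a surrogate such as the lasso. Balasubramanian, Yu and Lebanon \cite{byl} proposed two changes to this practice. Each sample is coded together with its neighbors through kernel weights, and the lasso is replaced by marginal regression, a single thresholding step. Since correlated atoms mislead marginal regression, they also control $\|D^\top D-I\|_F^2$, as an easier substitute for a bound on the babel function.

This proposal raises a basic question. Are a few neighbors and a mild form of incoherence enough to make sparse coding tractable, by marginal regression or by any other efficient method? Classical hardness results do not answer it. They rely on one carefully tuned coefficient vector, and they extend to several samples only by making the samples redundant. A fairer test is the model used in average-case analyses of thresholding, where the samples share a support and their coefficients have independent random signs.

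We show that the answer is negative for $r=o(\log K)$ samples, assuming that cliques of every fixed size cannot be detected by circuits of one fixed polynomial size. The lower bound concerns exact representation, with a worst-case support and worst-case magnitudes. Gaussian elimination represents some weighted average of $r$ affinely independent samples with $d-r+1$ atoms. We prove that no polynomial-time algorithm can guarantee one atom fewer, although $d^{\epsilon}$ atoms suffice and the code is uniquely determined.

The proof needs a much larger inapproximability gap than was available. Suppose a worst-case instance has a solution with $t$ atoms. Random signs leave that solution intact in all $r$ samples with probability $2^{-tr}$, so a direct sum of about $2^{tr}$ instances contains an intact one. This is useful only if the instance stays hard when the algorithm may spend more than $t2^{tr}$ atoms on it. In the earlier results known to us, the gap is at most polynomial in $t$. We construct instances in which $t$ is a constant and the gap is a power of $K$.

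The paper makes three contributions: (1) a randomized reduction from Clique to sparse coding with a gap between constant and polynomial sparsity (Theorem~\ref{thm:gap}), (2) the conditional lower bound for exact smooth sparse coding with random signs or other discrete multipliers (Theorem~\ref{thm:main}), and (3) fixed-parameter inapproximability within every computable function for worst-case sparse coding and binary decoding, under randomized reductions from Clique (Section~\ref{sec:worst}).

\section{Related work}

Guarantees for marginal regression and its relatives need assumptions on the dictionary. Genovese et al.\ \cite{genovese} compare its conditions with those of the lasso, and Tropp \cite{tropp} proves exact recovery by greedy and convex methods under a bound on the babel function. Random signs and multiple samples weaken these conditions without removing them \cite{schnass,gribonval,eldar}. Cand\`es and Plan \cite{candes} analyze the lasso under coherence $O(1/\log K)$ when both the signs and the support are random. Chandrasekaran, Meka and Stavropoulos \cite{cms} obtain prediction guarantees for essentially arbitrary designs and random supports. For arbitrary supports, MUSIC works on every full-spark dictionary when the coefficient matrix has rank $s<d$, which requires at least $s$ samples \cite{davies,lee}.

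On the negative side, sparse coding is NP-hard \cite{natarajan} and, under stronger assumptions, hard to approximate within factors up to $2^{\log^{1-\eta}K}$ \cite{arora,amaldi,foster}. In those instances the optimal sparsity exceeds the approximation factor. With the sparsity as a parameter, Bhattacharyya et al.\ \cite{even} rule out every constant factor for linear dependencies, nearest codeword and binary minimum distance. Related work treats other fields and sharper running times \cite{manurangsi,bennett,lll}, with factors that are constant or polynomial in the parameter. Hardness within every function of the parameter is known for Set Cover \cite{klm}, but it does not transfer directly to problems in which terms can cancel.

Our reduction builds on several earlier ideas. Random threshold graphs were used by Lin \cite{lin} to prove hardness of Biclique. Placing Vandermonde constraints on the vertices of such a graph is the gadget of \cite{even}. What we add is a stronger property of the graph, valid for sets of polynomial size, and a description of all short dependencies that follows from it. The passage from subset sums to vanishing determinants is classical \cite{khachiyan,erickson}. The covering argument in Section~\ref{sec:main} is of the kind used by Fortnow and Santhanam \cite{fortnow}.

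\section{Smooth Sparse Coding with Random Coefficients}\label{sec:model}

\textbf{Notations:} We write $[q]=\{1,\ldots,q\}$, $e_i$ for a standard basis vector, and $\|\beta\|_0$ for the number of nonzero entries of $\beta$. A \emph{dependency} among the columns of a matrix is a nonzero vector $z$ in its kernel, and its \emph{size} is $\|z\|_0$. A matrix is \emph{$m$-independent} if it has no dependency of size at most $m$. A $d\times K$ dictionary has \emph{full spark} if it is $d$-independent. Let $\bar D$ be $D$ with its columns scaled to unit length, and let $\bar d_i$ be those columns. The coherence and the incoherence penalty are
\[
\mu(D)=\max_{i\ne j}|\bar d_i^\top\bar d_j|,\qquad \Pi(D)=\|\bar D^\top\bar D-I\|_F^2 .
\]
Since $\bar D^\top \bar D$ has trace $K$ and rank at most $d$, we always have $\Pi(D)\ge K^2/d-K$. The notation $O_\kappa(\cdot)$ hides constants depending on $\kappa$.

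Let $x_1,\ldots,x_r$ be a sample and its neighbors, with weights satisfying $\sum_j w_j=1$. The smooth objective of \cite{byl} for the code $\beta$ is
\[
\sum_{j=1}^r w_j\|x_j-D\beta\|_2^2=\|\bar x-D\beta\|_2^2+\sum_{j=1}^r w_j\|x_j-\bar x\|_2^2,
\qquad \bar x=\sum_{j=1}^r w_jx_j .
\]
When the samples lie in the span of $D$, its minimizers are the solutions of $D\beta=\bar x$. We call $(w,\beta)$ an \emph{exact smooth code} if
\[
\sum_j w_j=1\qquad\text{and}\qquad D\beta=\sum_j w_jx_j .
\]
We study the problem of finding one with small $\|\beta\|_0$. The algorithm may choose any real weights after seeing the data, so the lower bound covers every kernel and bandwidth. Coding $x_1$ alone is the case $w=e_1$.

There is a trivial benchmark. If the samples are affinely independent and $D$ has rank $d$, complete $x_2-x_1,\ldots,x_r-x_1$ to a basis using atoms and expand $x_1$ in that basis. This gives an exact smooth code with at most $d-r+1$ atoms.

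\subsection{The choice of coefficient distribution}

A \emph{source} is a dictionary $D$ together with a sparse vector $\alpha\in\Q^K$. Given a distribution $\nu$ on the integers in $[-K,K]$, the source produces
\begin{equation}\label{eq:model}
x_j=\sum_{i=1}^K \xi_{ij}\,\alpha_i\,d_i,\qquad j=1,\ldots,r,
\end{equation}
where $d_i$ is the $i$-th atom and the multipliers $\xi_{ij}$ are independent with law $\nu$. The algorithm sees $D$ and the samples. We write
\[
\pi=\max_{\omega\ne0}\nu(\omega)
\]
and assume $\pi>0$. Random signs have $\pi=1/2$. Any law on $2^b$ nonzero values has $\pi\ge2^{-b}$.

\subsection{The complexity assumption}

The $\kappa$-Clique problem asks whether an $n$-vertex graph has $\kappa$ pairwise adjacent vertices. The main theorem uses the following hypothesis.

\medskip
\noindent\textbf{(H)} For every $c$ there is a $\kappa$ such that $\kappa$-Clique has no Boolean circuits of size $O(n^c)$.
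\medskip

This is a non-uniform version of $\mathrm{FPT}\neq\mathrm{W}[1]$. It concerns worst-case complexity only, and it follows from the non-uniform Exponential Time Hypothesis by the standard reduction \cite{chen}.

\section{Threshold Sets for Sparse Coding}\label{sec:gap}

In this section we construct worst-case instances whose solution has constant size, although no polynomially small set of atoms is dependent. For integers $k\ge2$ and $q$, put
\begin{equation}\label{eq:par}
\ell=(k+1)(2k+1),\qquad h=4\ell,\qquad t=kh-1,\qquad N=2m^{\ell},\qquad p=m^{-(2k+3)},
\end{equation}
where $m$ is the smallest power of two with $m^\ell\ge q$. For $\kappa$-Clique with $\kappa\ge2$ we use
\[
k=\kappa(\kappa+1)/2,\qquad q=kn^2 .
\]
Thus $t$ depends only on $\kappa$, while $m=\Theta_\kappa(n^{2/\ell})$ and $N=O_\kappa(n^2)$. Throughout, $n$ is large in terms of $\kappa$; in particular $m\ge 2t$.

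Call a pair $(\Phi,y)$ \emph{good} if $\Phi$ is $m$-independent and $y=\Phi\alpha$ with $\|\alpha\|_0=t$. Then $\alpha$ is the only representation of $y$ with at most $m-t$ atoms.

\begin{thm}\label{thm:gap}
Algorithm~\ref{alg:red} maps an $n$-vertex graph to a list of pairs $(\Phi,y)$ in time $O_\kappa(n^{c_0})$, where $c_0$ is an absolute constant. Each matrix $[\Phi,y]$ has $O_\kappa(n^2)$ rows, $O_\kappa(n^4)$ columns, and integer entries of $O_\kappa(\log n)$ bits.
\begin{itemize}
\item[(a)] If the graph has no $\kappa$-clique, then with probability $1-o(1)$ every $[\Phi,y]$ in the list is $m$-independent.
\item[(b)] If it has a $\kappa$-clique, then with probability at least $1/3$ some pair in the list is good, and a $\kappa$-clique can be read off from the support of its vector $\alpha$.
\end{itemize}
\end{thm}

The proof uses three lemmas. The first gives an instance with no gap.

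\begin{lem}\label{lem:base}
A randomized algorithm running in time $O_\kappa(n^{O(1)})$ lists at most $q$ items and, for each $W\in[2kq]$, assigns a vector $a_j\in\Z^k$ to each item $j$. The entries have $O_\kappa(\log n)$ bits. For every $W$, any $k-1$ of the vectors are independent, and any dependent set of $k$ vectors identifies a $\kappa$-clique. If the graph has a $\kappa$-clique, then with probability at least $1/2$ there is a $W$ for which exactly one $k$-set is dependent.
\end{lem}

\begin{proof}
There are $k$ classes of items. For $i\in[\kappa]$, class $i$ has an item $(i,u)$ for each vertex $u\in[n]$. For $i<i'$, class $\{i,i'\}$ has an item $(i,i',u,u')$ for each ordered pair of adjacent vertices.

Encode item $j$ by an integer $z_j$ in base $2kq+1$. There is one digit for each class, one for each ordered pair $(i,i')$ with $i\ne i'$, and one weight digit. Each item has a $1$ in the digit of its class. Item $(i,u)$ has $u$ in every digit $(i,i')$. Item $(i,i',u,u')$ has $n-u$ in digit $(i,i')$ and $n-u'$ in digit $(i',i)$. The weight digits are independent and uniform in $[2q]$. All other digits are zero. The integers $z_j$ are distinct.

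Let $\tau_W$ have $1$ in each class digit, $n$ in each pair digit, and $W$ in the weight digit. Adding $k$ items produces no carries. Hence $k$ items sum to $\tau_W$ exactly when they come from different classes, consistently describe the vertices and edges of a clique, and have total weight $W$. The isolation lemma \cite{mvv} states that a nonempty family of subsets of at most $q$ elements, with independent uniform weights in $[2q]$, has a unique member of minimum weight with probability at least $1/2$. In that event, taking $W$ to be the minimum leaves exactly one solution.

Finally put $\zeta_j=kz_j-\tau_W$ and
\[
a_j=(1,\zeta_j,\ldots,\zeta_j^{k-2},\zeta_j^{k}).
\]
Any $k-1$ of these vectors are independent, by the Vandermonde determinant. A set $Q$ of $k$ of them is dependent exactly when some nonzero polynomial of degree at most $k$, with no term of degree $k-1$, vanishes at every $\zeta_j$, $j\in Q$. Such a polynomial is a multiple of $\prod_{j\in Q}(\zeta-\zeta_j)$. It therefore exists exactly when $\sum_{j\in Q}\zeta_j=0$, that is, when $\sum_{j\in Q}z_j=\tau_W$.
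\end{proof}

\textbf{Threshold sets:} Draw $R_1,\ldots,R_N\subset[q]$ by putting each element in each set independently with probability $p$. For $Y\subset[q]$ define
\[
U_\rho(Y)=|R_\rho\cap Y|\;1_{\{|R_\rho\cap Y|\ge k+1\}} .
\]
Intersections of size $k$ turn out to be plentiful. Larger ones are rare for all sets $Y$ of up to $m$ elements at once.

\begin{lem}\label{lem:sets}
With the parameters in \eqref{eq:par}, the following hold.
\begin{itemize}
\item[(i)] A fixed $k$-set is contained in at least $m$ of the sets $R_\rho$ with probability at least $1-e^{-m/4}$.
\item[(ii)] With probability at least $1-e^2/(q-1)$,
\begin{equation}\label{eq:sparse}
\sum_{\rho=1}^N U_\rho(Y)<\frac h2\,|Y|\qquad\text{for all } Y\subset[q]\text{ with }1\le|Y|\le m .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Since $\ell=k(2k+3)+1$, the count in (i) is binomial with mean $Np^k=2m$. The Chernoff bound gives (i).

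Fix $Y$ with $1\le |Y|\le m$. Using $m^2p=m^{-(2k+1)}\le1$,
\[
\E\, m^{U_\rho(Y)}\le 1+\sum_{u\ge k+1}\binom{|Y|}{u}p^um^u\le1+\sum_{u\ge k+1}\frac{(m^2p)^u}{u!}\le1+m^{-\ell}.
\]
By independence, $\E\,m^{\sum_\rho U_\rho(Y)}\le(1+m^{-\ell})^N\le e^2$. By Markov's inequality, $Y$ violates \eqref{eq:sparse} with probability at most $e^2m^{-2\ell|Y|}\le e^2q^{-2|Y|}$. There are at most $q^u$ sets of size $u$, and $\sum_{u\ge1}q^{-u}=1/(q-1)$.
\end{proof}

Let $v_1,\ldots,v_N$ be vectors of which any $h-1$ are independent. For every $\rho\in[N]$ and every item $j\in R_\rho$, define the atom
\begin{equation}\label{eq:atom}
\phi_{\rho j}=(e_\rho\otimes a_j,\ v_\rho\otimes e_j).
\end{equation}
View a coefficient vector as an array $z=(z_{\rho j})$, with $z_{\rho j}=0$ when $j\notin R_\rho$. Then $\sum z_{\rho j}\phi_{\rho j}=0$ exactly when
\begin{equation}\label{eq:rowcol}
\sum_j z_{\rho j}a_j=0\ \text{ for every row }\rho,\qquad \sum_\rho z_{\rho j}v_\rho=0\ \text{ for every column }j .
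\end{equation}
The next lemma describes all short solutions of \eqref{eq:rowcol}. It holds over any field.

\begin{lem}\label{lem:short}
Assume \eqref{eq:sparse}, and suppose any $k-1$ of the vectors $a_j$ are independent.
\begin{itemize}
\item[(i)] If no $k$-set of the $a_j$ is dependent, then the atoms \eqref{eq:atom} are $m$-independent.
\item[(ii)] Suppose exactly one $k$-set $Q$ is dependent, with dependency $c$. Then every dependency of size at most $m$ among the atoms has the form $z_{\rho j}=b_\rho c_j$. Here $b$ has at least $h$ nonzero entries, and $Q\subset R_\rho$ whenever $b_\rho\ne0$.
\end{itemize}
\end{lem}

\begin{proof}
In case (i) put $Q=\emptyset$. Let $z$ be a dependency of size at most $m$, and let $Y$ be the set of its nonzero columns. Then $1\le|Y|\le m$. By \eqref{eq:rowcol}, each column in $Y$ has at least $h$ nonzero entries. Call a row \emph{heavy} if it has at least $k+1$ nonzero entries. By \eqref{eq:rowcol} again, every nonzero row that is not heavy has support exactly $Q$.

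Suppose $Y\setminus Q$ is nonempty, and let $A$ be the number of nonzero entries in heavy rows. All nonzero entries of a column in $Y\setminus Q$ lie in heavy rows, so $A\ge h|Y\setminus Q|$. For the same reason there are at least $h$ heavy rows, so $A\ge h(k+1)\ge h|Y\cap Q|$. Averaging the two bounds gives $A\ge h|Y|/2$. But a heavy row $\rho$ has at most $U_\rho(Y)$ nonzero entries, which contradicts \eqref{eq:sparse}.

Hence $Y\subset Q$, which is impossible in case (i). In case (ii), the dependency $c$ is unique up to scale and has support $Q$, so row $\rho$ equals $b_\rho c$ for some scalar $b_\rho$. The two stated properties of $b$ follow.
\end{proof}

\begin{algorithm}[t]
\caption{Sparse Coding Instances via Threshold Sets}\label{alg:red}
\begin{algorithmic}
\STATE {\bfseries Input:} An $n$-vertex graph and a clique size $\kappa$.
\STATE {\bfseries Precompute:} Draw the weights of Lemma~\ref{lem:base} and, independently, the sets $R_1,\ldots,R_N$. Put $v_\rho=(1,\rho,\ldots,\rho^{h-2})\in\Z^{h-1}$.
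\FOR{each $W\in[2kq]$, each $\rho^*\in[N]$ and each item $j^*\in R_{\rho^*}$}
\STATE {\bfseries Step (i):} Form the atoms $\phi_{\rho j}$ of \eqref{eq:atom} with $\rho\le\rho^*$, using the vectors $a_j$ for this $W$.
\STATE {\bfseries Step (ii):} Let $y=\phi_{\rho^*j^*}$, and let $\Phi$ consist of the remaining atoms.
\ENDFOR
\STATE {\bfseries Output:} The list of all pairs $(\Phi,y)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
There are $O_\kappa(n^6)$ pairs. Each has at most $Nq$ columns and at most $Nk+(h-1)q$ rows, which gives the size and time bounds. Part (a) follows from Lemma~\ref{lem:base}, Lemma~\ref{lem:sets}(ii) and Lemma~\ref{lem:short}(i).

For (b), with probability $1/2-o(1)$ there is a $W$ with a unique dependent $k$-set $Q$, at least $m\ge h$ of the sets $R_\rho$ contain $Q$, and \eqref{eq:sparse} holds. Let $\rho^*$ be the $h$-th index with $Q\subset R_\rho$, and take any $j^*\in Q$.

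The $h$ vectors $v_\rho$ with $\rho\le\rho^*$ and $Q\subset R_\rho$ lie in dimension $h-1$. They have a dependency $b$, and all its $h$ entries are nonzero. The array $(b_\rho c_j)$ solves \eqref{eq:rowcol} and is nonzero at $(\rho^*,j^*)$. It expresses $y$ through exactly $kh-1=t$ columns of $\Phi$. Their second indices make up $Q$, which identifies a clique.

By Lemma~\ref{lem:short}(ii), any dependency of size at most $m$ in $[\Phi,y]$ uses all of these $h$ rows and all of $Q$. In particular it uses $y$. Hence $\Phi$ is $m$-independent.
\end{proof}

\section{Computational Complexity of Smooth Sparse Coding}\label{sec:main}

We now pass from worst-case coefficients to the random model \eqref{eq:model}. Given $\epsilon,\delta>0$ and an integer $L\ge2$, call a source $(D,\alpha)$ \emph{admissible} if
\begin{itemize}
\item $K^\delta\le d\le K$, $\ \|\alpha\|_0\le d^{\epsilon}$, and $D$ has full spark;
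\item $\mu(D)\le3/L$ and $\Pi(D)\le(1+\epsilon)(K^2/d-K)$;
\item the entries of $D$ are integers of at most $d^2$ bits, and $\alpha$ can be written with a common denominator and numerators of at most $d^2$ bits.
\end{itemize}
The integer scaling only specifies the input. Rescaling the atoms changes neither sparsity nor $\mu$ and $\Pi$.

\begin{thm}\label{thm:main}
Assume (H). For every $C\ge1$ and $\epsilon\in(0,1)$ there is a $\delta>0$ with the following property. Let the integers $r\ge1$, $L\ge2$ and the law $\nu$ depend on $K$ in any way such that, for all large $K$,
\begin{equation}\label{eq:budget}
r\,L\,\ln(2/\pi)\le\delta\ln K .
\end{equation}
Then there is no randomized algorithm with running time $K^C$ that, for all large $K$ and every admissible source, outputs an exact smooth code with
\[
\|\beta\|_0\le d-r
\]
with probability at least $K^{-C}$. The probability is over the multipliers in \eqref{eq:model} and the coins of the algorithm.
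\end{thm}

The proof combines Theorem~\ref{thm:gap} with the following lemma on random projections, which is proved in the appendix.

\begin{lem}\label{lem:proj}
Fix $\gamma,\epsilon>0$ and let $K\to\infty$ with $K^\gamma\le d=o(K)$. Let $P$ be a $d\times2K$ matrix whose entries are independent and uniform on the integers in $[-H,H]$, where $H=2^{\lfloor d^2/2\rfloor}$.
\begin{itemize}
\item[(i)] Given at most $2K$ fixed vectors, with probability at least $1-2^{-d}$ the map $P$ is injective on the span of every subset of at most $d$ of them.
\item[(ii)] Let $\tilde D$ be a fixed $2K\times K$ matrix with nonzero columns and $\Pi(\tilde D)\le2K$. With probability $1-o(1)$, uniformly in $\tilde D$,
\[
\mu(P\tilde D)\le\mu(\tilde D)+O\big(\sqrt{\ln K/d}\,\big),\qquad \Pi(P\tilde D)\le(1+\epsilon)(K^2/d-K).
\]
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\kappa\ge2$, take the parameters of Section~\ref{sec:gap}, and put
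\[
\delta=\frac{\epsilon}{6t\ell}.
\]
Suppose an algorithm $\mathcal A$ as in the statement exists for this $\delta$. We construct circuits of size $O(n^c)$ for $\kappa$-Clique, where $c$ depends only on $C$. Choosing $\kappa$ from (H) for this $c$ then proves the theorem.

Set
\[
K=n^5,\qquad d=m/2,\qquad M=\lceil(C+1)K^{t\delta}\ln K\rceil .
\]
Condition \eqref{eq:budget} gives $r,L\le\ln K$. Since $m\ge K^{2/(5\ell)}$, for large $n$ we have
\begin{equation}\label{eq:sizes}
K^{\delta}\le K^{1/(3\ell)}\le d\le\sqrt n,\qquad MtL\le K^{2t\delta}\le d^{\epsilon}.
\end{equation}
Let $\mathcal G$ be the set of all good pairs that Algorithm~\ref{alg:red} can output on $n$-vertex graphs. Each has a description of fewer than $K^2$ bits, so $|\mathcal G|\le2^{K^2}$. By Cramer's rule, the vector $\alpha$ of each pair has a common denominator and numerators of $O_\kappa(\log n)$ bits.

\medskip
\emph{Step 1: splitting the atoms.}
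For $l\in[L]$ let $\sigma_l=Le_l-(1,\ldots,1)\in\Z^L$. Up to scale, the only dependency among these vectors is $\sum_l\sigma_l=0$. Also $\|\sigma_l\|_2^2=L(L-1)$, and $\sigma_l^\top\sigma_{l'}=-L$ for $l\ne l'$. Choose an integer $B=n^{O_\kappa(1)}$ that is at least $K$ times the length of every column of every pair in $\mathcal G$.

Given $(\Phi,y)\in\mathcal G$, replace each column $\phi_i$ by the $L$ columns
\[
(\phi_i,\ B\,e_i\otimes\sigma_l),\qquad l\in[L],
\]
and call the resulting matrix $\Phi'$. A combination of the new columns has zero second part exactly when its coefficients do not depend on $l$. If the coefficients are $z_i$, the combination equals $(L\Phi z,0)$. Hence $\Phi'$ is $m$-independent. Let $\alpha'$ repeat each entry of $\alpha$ exactly $L$ times. Then $\|\alpha'\|_0=tL$ and $\Phi'\alpha'=(Ly,0)$.

After normalization, two columns obtained from the same $\phi_i$ have inner product at most $1/(L-1)$ in absolute value. For all other pairs of columns the bound is $K^{-2}$.

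\medskip
\emph{Step 2: assembling a source.}
Take any $M$ pairs $(\Phi_g,y_g)\in\mathcal G$, $g\in[M]$. Their split matrices have $O_\kappa(MLn^4)\le K$ columns in total. Let $\tilde D$ be block diagonal, with blocks $\Phi_1',\ldots,\Phi_M'$ and an identity block that brings the number of columns to $K$. It has at most $K+O_\kappa(Mn^2)\le2K$ rows, and we add zero rows to reach $2K$. Let $\tilde\alpha$ consist of $\alpha_1',\ldots,\alpha_M'$ followed by zeros. By Step 1, $\tilde D$ is $m$-independent and
\[
\mu(\tilde D)\le\frac1{L-1}\le\frac2L,\qquad \Pi(\tilde D)\le\frac{K}{L-1}+K^{-2}\le2K .
\]

Draw $P$ as in Lemma~\ref{lem:proj} and put $D=P\tilde D$. The source $(D,\tilde\alpha)$ is admissible with probability at least $1/2$. Indeed, part (i) of the lemma gives full spark. Part (ii) gives both incoherence conditions, because $\sqrt{\ln K/d}=o(1/L)$. The dimension and sparsity conditions follow from \eqref{eq:sizes}. The entries of $D$ have $d^2/2+O_\kappa(\log n)$ bits, and those of $\tilde\alpha$ need $O_\kappa(M\log n)\le d^2$ bits over a common denominator.

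\medskip
\emph{Step 3: a block that the multipliers leave intact.}
Draw the multipliers, indexed by block, position within the support, and sample. Let $\tilde x_1,\ldots,\tilde x_r$ be the samples of $(\tilde D,\tilde\alpha)$. The samples of $(D,\tilde\alpha)$ are then $x_j=P\tilde x_j$.

Fix $\omega\ne0$ with $\nu(\omega)=\pi$. Call block $g$ \emph{intact} if all its $tLr$ multipliers equal $\omega$. By \eqref{eq:budget}, the blocks are intact independently with probability $\pi^{tLr}\ge K^{-t\delta}$. So no block is intact with probability at most $K^{-C-1}$.

Let $\mathcal S$ be the event that $\mathcal A$ succeeds and that $P$ is injective on the span of any $d$ vectors among the columns of $\tilde D$ and $\tilde x_1,\ldots,\tilde x_r$. The multipliers are independent of $P$. The guarantee for $\mathcal A$ and Lemma~\ref{lem:proj}(i) therefore give
\begin{equation}\label{eq:succ}
\Pr(\mathcal S\text{ and some block is intact})\ge\tfrac12K^{-C}-2^{-d}-K^{-C-1}\ge\tfrac14K^{-C}.
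\end{equation}

Suppose $\mathcal S$ occurs and block $g$ is intact. Let $(w,\beta)$ be the output. The identity $D\beta=\sum_jw_jx_j$ involves at most $(d-r)+r=d$ vectors, so injectivity yields $\tilde D\beta=\sum_jw_j\tilde x_j$. The $g$-th block of every $\tilde x_j$ is $(\omega Ly_g,0)$. Because the weights sum to one, the $g$-th block $\beta^{(g)}$ of the code satisfies
\[
\Phi_g'\beta^{(g)}=(\omega Ly_g,0)=\omega\,\Phi_g'\alpha_g' .
\]
The vector $\beta^{(g)}-\omega\alpha_g'$ has at most $d+tL\le m$ nonzero entries, so it is zero. Thus the output reveals the support of $\alpha_g$.

\medskip
\emph{Step 4: solving a noticeable fraction of any set of good pairs.}
Let $\mathcal U\subset\mathcal G$ be nonempty, and draw the $M$ pairs independently and uniformly from $\mathcal U$. Inequality \eqref{eq:succ} holds for every choice of pairs, so it holds on average. For some index $g$,
\[
\Pr(\mathcal S\mid g\text{ is intact})\ge\Pr(\mathcal S\text{ and }g\text{ is intact})\ge\frac{K^{-C}}{4M}\ge K^{-C-1}.
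\]
Conditionally on $g$ being intact, the pair $(\Phi_g,y_g)$ is still uniform on $\mathcal U$ and independent of the remaining randomness. Fix that randomness to a value for which $\mathcal S$ occurs for at least a $K^{-C-1}$ fraction of $\mathcal U$. It consists of $P$, the coins of $\mathcal A$, the other $M-1$ pairs, and their multipliers. Store these values as advice, together with $r,L,\omega,g$ and the solutions of those $M-1$ pairs.

Given the advice and a pair $(\Phi,y)$ to put in position $g$, we can compute the entire input of $\mathcal A$. We do not need the solution of $(\Phi,y)$, because its contribution to each $\tilde x_j$ is the known vector $(\omega Ly,0)$. By Step 3, we obtain a deterministic procedure that finds the support of $\alpha$ for at least a $K^{-C-1}$ fraction of $\mathcal U$. Its running time and advice length are at most $K^{C+O(1)}$, with an absolute constant in the exponent.

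\medskip
\emph{Step 5: solving all good pairs.}
Start with $\mathcal U=\mathcal G$, apply Step 4, remove the pairs it solves, and repeat. After $\lceil K^{C+3}\rceil$ rounds, at most $2^{K^2}e^{-K^2}<1$ pairs remain. So a list of procedures with total time and advice $K^{2C+O(1)}$ finds the support for every pair in $\mathcal G$.

To decide $\kappa$-Clique, run Algorithm~\ref{alg:red} and apply every procedure, within its time bound, to every pair in the list. Accept if some output describes a $\kappa$-clique of the input graph. A graph with no such clique is never accepted. By Theorem~\ref{thm:gap}(b), a graph with one is accepted with probability at least $1/3$. With $3n^2$ repetitions the error probability is below $2^{-n^2}$, so one choice of random bits works for all graphs. This gives circuits of size $O(n^c)$, where $c$ depends on $C$ but not on $\kappa$.
\end{proof}

For random signs, \eqref{eq:budget} reads $rL\ln4\le\delta\ln K$. If $r=o(\log K)$, we can let $L\to\infty$ with $rL=o(\log K)$, and the condition holds for every $C$. Under (H), this rules out all polynomial-time algorithms, even for full-spark dictionaries whose coherence tends to zero and whose incoherence penalty is within $1+\epsilon$ of the minimum. Finding the common support is hard as well, since it yields an exact smooth code by linear algebra. The conclusion also applies to any method for noisy data whose output must become an exact smooth code with at most $d-r$ atoms when the noise is zero.

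For one sample with random signs, we can take $L$ proportional to $\log K$. The coherence is then $O(1/\log K)$, with a constant depending on $C$ and $\epsilon$. This is the order of coherence under which Cand\`es and Plan \cite{candes} analyze the lasso for random signs on a \emph{random} support.

\section{Worst-case sparse coding and decoding}\label{sec:worst}

The results in this section do not use advice. A randomized fixed-parameter algorithm for Clique is one with bounded error and running time $f(\kappa)n^{O(1)}$, for a computable function $f$.

\begin{cor}\label{cor:coding}
Assume Clique has no randomized fixed-parameter algorithm, and let $f$ be any computable function. Consider inputs consisting of an integer $s$, a rational full-spark dictionary with $d>f(s)$ rows, and a vector that is a combination of $s$ atoms. No randomized algorithm with running time $f(s)\cdot(\text{input length})^{O(1)}$ finds, with probability at least $1/2$ on every such input, an exact representation with at most $d-1$ atoms. In particular, none finds one with at most $f(s)$ atoms.
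\end{cor}

\begin{proof}
Take $s=t$, $K=n^5$ and $d=m/2$. Then $d>f(t)$ once $n$ exceeds a computable function of $\kappa$; smaller graphs are handled by exhaustive search. Pad each pair from Algorithm~\ref{alg:red} with an identity block and zero rows to size $2K\times K$, and apply a random $P$.

For a good pair, Lemma~\ref{lem:proj}(i) has two consequences with probability $1-o(1)$. The projected dictionary has full spark, and any representation of $Py$ with at most $d-1$ atoms also represents $y$. Since $d-1\le m-t$, that representation equals $\alpha$. By Theorem~\ref{thm:gap}(b), checking the outputs finds a clique with constant probability whenever one exists.
\end{proof}

The smallest size of a dependency is called the spark over $\Q$. Over $\F_2$ it is the minimum distance of the code with the given parity-check matrix, and the associated problem is known as Even Set.

\begin{cor}\label{cor:codes}
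Assume Clique has no randomized fixed-parameter algorithm. Let the field be $\Q$ or $\F_2$, and let $f$ be any computable function with $f(s)\ge s$. No bounded-error algorithm with running time $f(s)\cdot(\text{input length})^{O(1)}$ solves either of the following problems.
\begin{itemize}
\item[(i)] Distinguish matrices with a dependency of size at most $s$ from $f(s)$-independent matrices.
\item[(ii)] Given a matrix and a vector, distinguish the case that the vector is a combination of at most $s$ columns from the case that every such combination needs more than $f(s)$ columns.
\end{itemize}
\end{cor}

\begin{proof}
Over $\Q$, part (i) follows by testing each matrix $[\Phi,y]$ of Theorem~\ref{thm:gap} with $s=t+1$.

Over $\F_2$ we use a theorem of Bhattacharyya et al.\ \cite{even}: deciding whether binary vectors $a_1,\ldots,a_q$ have a dependency of size at most $k$ is $\mathrm W[1]$-hard under randomized reductions. Given such an instance with $k\ge2$, take the parameters \eqref{eq:par}. Instances with $q$ bounded by a computable function of $k$ are solved directly, so assume $q$ is large.

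Since $N$ is a power of two, we may list the elements of $\F_N$ as $\theta_1,\ldots,\theta_N$. Let $v_\rho$ be the vector $(1,\theta_\rho,\ldots,\theta_\rho^{h-2})$, written in coordinates over $\F_2$. Any $h-1$ of these vectors are independent. Form the $O_k(q^2)$ atoms \eqref{eq:atom}.

If the $a_j$ have no dependency of size at most $k$, then Lemmas~\ref{lem:sets} and~\ref{lem:short} show that the atoms are $m$-independent with probability $1-o(1)$.

Otherwise, let $c$ be a dependency supported in a $k$-set $Q$. With probability $1-o(1)$, at least $m$ indices $\rho$ satisfy $Q\subset R_\rho$. Sums of the $v_\rho$ take at most $N^{h-1}$ values, and $\binom m{\ell h+1}>N^{h-1}$ for large $q$. Hence two different sets of $\ell h+1$ of these indices have the same sum. Their symmetric difference gives a dependency $b$ among the $v_\rho$. The array $(b_\rho c_j)$ is then a dependency among the atoms of size at most $s=2k(\ell h+1)$. As $m>f(s)$ for large $q$, this proves (i).

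An algorithm for (ii) would solve (i) with $f(s)+1$ in place of $f(s)$, by trying each column as the target and the remaining columns as the matrix.
\end{proof}

Over $\F_2$, problem (ii) is the nearest codeword problem in syndrome form.

\section{Discussion and Future work}

Under (H), random signs, $o(\log K)$ neighbors, full spark and a nearly optimal Frobenius incoherence penalty are together insufficient for efficient exact sparse coding on worst-case supports and magnitudes. A sufficiently small babel function does guarantee efficient recovery \cite{tropp}. The two notions of incoherence considered in \cite{byl} therefore have different computational consequences.

The result has several limits. It concerns the number of atoms in an exact representation; the $L_1$-constrained coding step for a fixed dictionary remains a convex program. The hard dictionaries have ill-conditioned supports, and their size is a large power of $d$ that depends on the running time being excluded. Theorem~\ref{thm:main} also needs some nonzero value of the multipliers to have noticeable probability, so it says nothing about continuous coefficient distributions. We have not proved a matching upper bound on the number of neighbors.

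Three extensions seem natural. One is to obtain the same hardness with $K\le d^{O(1)}$ for an absolute exponent. Another is to allow a residual of inverse-polynomial size. A third is to remove the advice from Theorem~\ref{thm:main}, which would base the random-sign lower bound on the same assumption as Section~\ref{sec:worst}.

\begin{thebibliography}{99}\small

\bibitem{amaldi} E.~Amaldi and V.~Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoretical Computer Science}, 1998.

\bibitem{arora} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{Journal of Computer and System Sciences}, 1997.

\bibitem{byl} K.~Balasubramanian, K.~Yu, and G.~Lebanon. Smooth sparse coding via marginal regression for learning sparse representations. arXiv:1210.1121, 2012.

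\bibitem{bennett} H.~Bennett, M.~Cheraghchi, V.~Guruswami, and J.~Ribeiro. Parameterized inapproximability of the minimum distance problem over all fields and the shortest vector problem in all $\ell_p$ norms. In \emph{STOC}, 2023.

\bibitem{even} A.~Bhattacharyya, \'E.~Bonnet, L.~Egri, S.~Ghoshal, Karthik C.~S., B.~Lin, P.~Manurangsi, and D.~Marx. Parameterized intractability of even set and shortest vector problem. \emph{Journal of the ACM}, 2021.

\bibitem{candes} E.~Cand\`es and Y.~Plan. Near-ideal model selection by $\ell_1$ minimization. \emph{Annals of Statistics}, 2009.

\bibitem{cms} G.~Chandrasekaran, R.~Meka, and K.~Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

\bibitem{chen} J.~Chen, X.~Huang, I.~Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences}, 2006.

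\bibitem{davies} M.~Davies and Y.~Eldar. Rank awareness in joint sparse recovery. \emph{IEEE Transactions on Information Theory}, 2012.

\bibitem{eldar} Y.~Eldar and H.~Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. \emph{IEEE Transactions on Information Theory}, 2010.

\bibitem{erickson} J.~Erickson. New lower bounds for convex hull problems in odd dimensions. \emph{SIAM Journal on Computing}, 1999.

\bibitem{fortnow} L.~Fortnow and R.~Santhanam. Infeasibility of instance compression and succinct PCPs for NP. \emph{Journal of Computer and System Sciences}, 2011.

\bibitem{foster} D.~Foster, H.~Karloff, and J.~Thaler. Variable selection is hard. In \emph{COLT}, 2015.

\bibitem{genovese} C.~Genovese, J.~Jin, L.~Wasserman, and Z.~Yao. A comparison of the lasso and marginal regression. \emph{Journal of Machine Learning Research}, 2012.

\bibitem{gribonval} R.~Gribonval, H.~Rauhut, K.~Schnass, and P.~Vandergheynst. Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms. \emph{Journal of Fourier Analysis and Applications}, 2008.

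\bibitem{klm} Karthik C.~S., B.~Laekhanukit, and P.~Manurangsi. On the parameterized complexity of approximating dominating set. \emph{Journal of the ACM}, 2019.

\bibitem{khachiyan} L.~Khachiyan. On the complexity of approximating extremal determinants in matrices. \emph{Journal of Complexity}, 1995.

\bibitem{lee} K.~Lee, Y.~Bresler, and M.~Junge. Subspace methods for joint sparse recovery. \emph{IEEE Transactions on Information Theory}, 2012.

\bibitem{lll} S.~Li, B.~Lin, and Y.~Liu. Improved lower bounds for approximating parameterized nearest codeword and related problems under ETH. In \emph{ICALP}, 2024.

\bibitem{lin} B.~Lin. The parameterized complexity of the $k$-biclique problem. \emph{Journal of the ACM}, 2018.

\bibitem{manurangsi} P.~Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). In \emph{SODA}, 2020.

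\bibitem{mvv} K.~Mulmuley, U.~Vazirani, and V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.

\bibitem{natarajan} B.~Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM Journal on Computing}, 1995.

\bibitem{schnass} K.~Schnass and P.~Vandergheynst. Average performance analysis for thresholding. \emph{IEEE Signal Processing Letters}, 2007.

\bibitem{tropp} J.~Tropp. Greed is good: algorithmic results for sparse approximation. \emph{IEEE Transactions on Information Theory}, 2004.

\end{thebibliography}

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:proj}}

\emph{Part (i).} It suffices to preserve the independence of every independent subset of size at most $d$. Let $U$ be the matrix of such a subset, with $u\le d$ columns. The determinant of the first $u$ rows of $PU$ is a polynomial of degree $u$ in the entries of $P$. It is nonzero because $U$ has a left inverse. By the Schwartz--Zippel lemma, it vanishes with probability at most $d/(2H+1)$. There are at most $(2K+1)^d$ subsets, and since $d\ge K^\gamma$,
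\[
\frac{d\,(2K+1)^d}{2H+1}\le2^{-d}
\]
for large $K$.

\medskip
\noindent\emph{Part (ii).} The entries of $P$ have variance $\sigma^2=H(H+1)/3$. Put $G=P/(\sigma\sqrt d)$, and let $u_1,\ldots,u_K$ be the normalized columns of $\tilde D$. Then $(Gu_i)^\top Gu_j$ is an average of $d$ independent copies of $(g^\top u_i)(g^\top u_j)$, where $g$ has independent symmetric entries of variance one, bounded by $\sqrt3$. This product has mean $u_i^\top u_j$ and is sub-exponential with an absolute constant. By Bernstein's inequality and a union bound, there is an event $\mathcal J$ of probability at least $1-1/K$ on which
\[
\max_{i,j}\big|(Gu_i)^\top Gu_j-u_i^\top u_j\big|=O\big(\sqrt{\ln K/d}\,\big).
\]
This includes $i=j$, and it gives the coherence bound.

Since $\E g_1^4\le3$,
\[
\E(g^\top u_i)^2(g^\top u_j)^2=1+2(u_i^\top u_j)^2+(\E g_1^4-3)\sum_a u_{ia}^2u_{ja}^2\le1+2(u_i^\top u_j)^2 .
\]
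It follows that
\[
\E\sum_{i\ne j}\big((Gu_i)^\top Gu_j\big)^2\le\frac{K^2}d+3\,\Pi(\tilde D)\le\frac{K^2}d+6K .
\]
Let $\Pi_0=K^2/d-K$. On $\mathcal J$ the lengths $\|Gu_i\|_2$ are uniformly $1+o(1)$. As $d=o(K)$, we obtain $\E[\Pi(P\tilde D)1_{\mathcal J}]\le(1+o(1))\Pi_0$. The variable $(\Pi(P\tilde D)-\Pi_0)1_{\mathcal J}$ is therefore nonnegative with mean $o(\Pi_0)$. Markov's inequality completes the proof. \qed

\end{document}
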